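\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Complete freezing and minimal control times for a degenerate free-boundary problem beyond the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-phase Stefan problem for $y_t-(x^\alpha y_x)_x$ with an interior control and $\alpha\ge2$. The initial states belong to the energy space and do not vanish identically between the degenerate point $x=0$ and the control region. No such state can be driven to rest while the free boundary stays away from $x=0$. If the free boundary may reach $x=0$ at the final time, the answer is different. We give an explicit $T_*(y_0)\in[0,\infty]$ such that $y_0$ can be driven to rest in every time $T>T_*(y_0)$ and in no time $T<T_*(y_0)$. Each value in $[0,\infty]$ is the minimal time of a dense set of states, although the controllable states form a meagre set. For controllable states with a power-law profile at $x=0$, every null control produces the same algebraic order of decay.
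\end{abstract}

\noindent{\bf Key Words.} Null controllability, minimal time, Stefan problem, degenerate parabolic equation, extinction

\section{Introduction and main results}

Diffusion coefficients that vanish at the boundary occur in genetics, boundary layer theory and climate models. Whether such an equation can be controlled depends on how fast the coefficient vanishes. For $y_t-(x^\alpha y_x)_x$ on a fixed interval, Cannarsa, Martinez and Vancostenoble proved that null controllability holds for $\alpha<2$ and fails for $\alpha\ge2$ \cite{CMV04,CMV08}. They also found the rate at which the cost blows up as $\alpha\to2^-$ \cite{CMV20}. For $\alpha\ge2$ the equation becomes, after a change of variables, a heat equation on a half-line, and the obstructions of Micu and Zuazua \cite{MZ} and of Escauriaza, Seregin and \v{S}ver\'ak \cite{ESS} apply.

For the one-dimensional Stefan problem, local null controllability was studied by Fern\'andez-Cara et al.\ \cite{FLM}, and local controllability to trajectories by B\'arcena-Petisco et al.\ \cite{BFS}. Liu \cite{Liu} combined a free boundary with the coefficient $x^\alpha$ and obtained a local null controllability theorem for $0\le\alpha<2$. Remark 1.2 of that paper excludes $\alpha\ge2$ because of the counterexamples on a fixed interval. However, a free boundary can travel towards the degenerate point, so these counterexamples do not settle the question. Our purpose is to determine how much controllability survives for $\alpha\ge2$.

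Throughout the paper, $\alpha\ge2$, $0<a<b<L_0$ and $\omega=(a,b)$. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-(x^\alpha y_x)_x=1_\omega v, & 0<x<L(t),\ 0<t<T,\\[1mm]
(x^\alpha y_x)(0,t)=0,\quad y(L(t),t)=0, & 0<t<T,\\[1mm]
y(\cdot,0)=y_0,\quad L(0)=L_0,
\end{array}\right.
\end{equation}
together with the Stefan condition
\begin{equation}\label{stefan}
L'(t)=-L^\alpha(t)\,y_x(L(t),t).
\end{equation}
The control acts only on $\omega\cap(0,L(t))$. In particular, it has no effect while $L(t)\le a$. Initial states are taken in the Hilbert space
$$H^1_\alpha(0,L_0)=\{y\in L^2(0,L_0)\ |\ x^{\alpha/2}y_x\in L^2(0,L_0),\ y(L_0)=0\}.$$
We write $\|y(t)\|$ for the norm of $y(\cdot,t)$ in $L^2(0,L(t))$.

\begin{definition}
A solution on $[0,T)$ is a pair $(L,y)$ satisfying \eqref{sys}--\eqref{stefan} with the following regularity for every $T'<T$. The function $L$ belongs to $H^1(0,T')$ and is positive on $[0,T']$, and $y$, $y_t$, $x^{\alpha/2}y_x$, $(x^\alpha y_x)_x$ are square integrable on $\{0<x<L(t),\ 0<t<T'\}$.
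\end{definition}

\begin{definition}\label{dnc}
A state $y_0$ is null-controllable at time $T$ if there are $v\in L^2(\omega\times(0,T))$ and a solution on $[0,T)$ such that $\|y(t)\|\to0$ as $t\to T^-$. Such a solution is said to be null-controlled.
\end{definition}

This is wider than the notion in \cite{Liu}, where $L$ is positive and of class $C^1$ on $[0,T]$. The essential difference is that we allow $L(t)\to0$, which means that the whole sample freezes.

Our criterion involves only an uncontrolled linear problem. Let $\eta$ solve \eqref{sys} with $v=0$ and $L\equiv L_0$, without \eqref{stefan}. Set
$$P(x,t)=-\int_0^x\big(1+\eta(\xi,t)\big)d\xi,\qquad p_0=P(\cdot,0),\qquad d(x)=\int_x^a\xi^{-\alpha/2}d\xi .$$
Thus $-P$ is the enthalpy stored in $(0,x)$, and $d$ is the intrinsic distance to $\omega$. Note that $d(0^+)=\infty$. For $t>0$ and a function $g$ on $(0,a)$, put
$$\mathcal N_t(g)=\int_1^\infty r^4\Big(\operatorname*{ess\,sup}_{d(x)\ge r}\ x^{-\alpha/4}e^{d(x)^2/4t}|g(x)|\Big)^2dr .$$

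\begin{definition}
A time $t>0$ is admissible for $y_0$ if
\begin{equation}\label{adm}
\int_0^a x^{-\alpha}|P(x,t)|\,dx<\infty\qquad\text{and}\qquad \mathcal N_t\big(P^-(\cdot,t)\big)<\infty ,
\end{equation}
where $P^-=\max\{-P,0\}$. The infimum of the admissible times is denoted by $T_*(y_0)$, with $\inf\emptyset=\infty$.
\end{definition}

The second condition holds whenever $P(\cdot,t)\ge0$ near $x=0$. In general, it says that the negative part of $P$ is no larger than the Gaussian tail that a control can produce. Our main result is the following.

\begin{theorem}\label{t1}
Let $\alpha\ge2$, and let $y_0\in H^1_\alpha(0,L_0)$ not vanish identically on $(0,a)$.

$(i)$ If a solution starting from $y_0$ is null-controlled at time $T$, then $L(t)\to0$ as $t\to T^-$, and $T$ is admissible.

$(ii)$ If $t_1$ is admissible, then $y_0$ is null-controllable at every time $T>t_1$.

\noindent Hence $y_0$ is null-controllable at every $T>T_*(y_0)$ and at no $T<T_*(y_0)$.
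\end{theorem}

Under a sign condition, the criterion can be read off the initial state.

\begin{corollary}\label{c1}
Let $y_0\in H^1_\alpha(0,L_0)$. Suppose that $p_0$ does not change sign near $0$ and does not vanish identically on any interval $(0,\delta)$. Then $T_*(y_0)=0$ if $p_0\ge0$ near $0$ and $\int_0^a x^{-\alpha}|p_0|\,dx<\infty$. Otherwise $T_*(y_0)=\infty$.
\end{corollary}

For example, let $y_0=-1-\kappa x^\gamma$ near $0$, with $\kappa\ne0$ and $\gamma>0$, and let $y_0$ be arbitrary elsewhere. If $\kappa>0$ and $\gamma>\alpha-2$, then $y_0$ is null-controllable in every time. Otherwise it is null-controllable in no time. Oscillating states behave differently.

\begin{theorem}\label{t2}
Let $\alpha\ge2$.

$(i)$ For every $\tau\in[0,\infty]$, the states that do not vanish identically on $(0,a)$ and satisfy $T_*(y_0)=\tau$ are dense in $H^1_\alpha(0,L_0)$.

$(ii)$ The states that are null-controllable at some time form a meagre subset of $H^1_\alpha(0,L_0)$.
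\end{theorem}

In the power-law example, no control can change the order of the final decay.

\begin{theorem}\label{t3}
Let $\alpha\ge2$ and $y_0\in H^1_\alpha(0,L_0)$. Suppose that $y_0=-1-\kappa x^\gamma$ near $0$, with $\kappa>0$ and $\beta:=\gamma+2-\alpha>0$. For every solution that is null-controlled at time $T$, there are $c,C>0$ such that, for $t$ close to $T$,
$$c\,(T-t)^{1/\beta}\le L(t)\le\|y(t)\|^2\le C\,(T-t)^{1/\beta}.$$
\end{theorem}

\begin{remark}
The local theorem of \cite{Liu} therefore extends to no $\alpha\ge2$, even in the sense of Definition \ref{dnc}. On the other hand, the free boundary makes a dense set of states controllable in arbitrarily short time. None of the states in Theorem \ref{t2}$(i)$ is null-controllable on a fixed interval, by the argument in Section \ref{s31}.
\end{remark}

\begin{remark}
We do not decide whether $y_0$ is null-controllable at $T=T_*(y_0)$ when this time is admissible. Theorem \ref{t1} also leaves aside the states that vanish on $(0,a)$.
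\end{remark}

\begin{remark}
The role of the total enthalpy in the extinction of a supercooled phase is classical, as is the use of integrated unknowns; see \cite{FP,FPHO}. Integrating once in $x$ leads to a free-boundary problem of combustion type, as in \cite{HH}. The closest result that we know is due to Blore and Hambly \cite{BH}, for the uncontrolled nondegenerate problem on a half-line. They give a sharp condition for global existence in terms of an Abel mean of the enthalpy, and their proof bounds this mean by a multiple of the time at which the front escapes to infinity. The first condition in \eqref{adm} is an analogue of the finiteness of that mean. To our knowledge, no controllability result for \eqref{sys}--\eqref{stefan} with $\alpha\ge2$ was previously available.
\end{remark}

The proof of Theorem \ref{t1} rests on two observations about $p=-\int_0^x(1+y)$.

1. The free boundary acts on $p$ as a point sink. If nothing remains at time $T$, the linear evolution of $p$ must equal the nonnegative amount absorbed by the sink. This gives \eqref{adm}.

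2. If $p\ge0$ and $p$ vanishes on the free boundary, the uncontrolled sample freezes completely after the time $\int x^{-\alpha}p\,dx$. The control is used only to prepare such a state, before the free boundary reaches $\omega$.

Section 2 contains the auxiliary results. Theorem \ref{t1} is proved in Section 3, and the remaining statements in Section 4. Section 5 is an appendix with the proofs of two lemmas on the linear equation.

\section{Some results for the linear and the uncontrolled problems}

We write $Ay=(x^\alpha y_x)_x$, $Bp=x^\alpha p_{xx}$ and $d\mu=x^{-\alpha}dx$. The letters $c,C$ denote positive constants that may change from line to line.

We use the following consequence of Holmgren's theorem \cite[Theorem 8.6.5]{Hor}. Consider $\varphi_t\pm A\varphi=0$ or $\varphi_t=B\varphi$ in an open subset of $\{x>0\}$ whose sections at fixed $t$ are intervals. If a distribution solution vanishes in an open rectangle $J\times I$, then it vanishes at all points with $t\in I$.

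\subsection{Well-posedness and a conservation law}

Let $0\le e<m<\ell$ and $t_0>0$. Set
\begin{gather*}
\mathcal V=\{w\in L^2(e,\ell)\ |\ x^{\alpha/2}w_x\in L^2,\ w(\ell)=0\},\qquad
\mathcal D=\{w\in\mathcal V\ |\ Aw\in L^2,\ (x^\alpha w_x)(e)=0\},\\
X=H^1(0,t_0;L^2(e,\ell))\cap L^2(0,t_0;\mathcal D)\subset C([0,t_0];\mathcal V).
\end{gather*}
The operator $A$ is self-adjoint on $\mathcal D$, with form domain $\mathcal V$.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ near $(-\infty,m]$ and $1$ near $[\ell,\infty)$. Let $r_0>0$ satisfy $r_0\sqrt{t_0}\,\|\vartheta'\|_\infty\le1/2$. The set
$$\mathscr M=\{L\in H^1(0,t_0)\ |\ L(0)=\ell,\ \|L'\|_{L^2}\le r_0\}$$
is convex and compact in $C([0,t_0])$. For $L\in\mathscr M$, the map $x=\xi+(L(t)-\ell)\vartheta(\xi)$ sends $(e,\ell)$ onto $(e,L(t))$. It is the identity for $\xi\le m$, and $1/2\le x_\xi\le3/2$. We write
$$w(\xi,t)=y(x,t),\qquad j(t)=L^\alpha(t)y_x(L(t),t)=L^\alpha(t)w_\xi(\ell,t).$$

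\begin{lemma}\label{lin}
For $L\in\mathscr M$, $y_1\in\mathcal V$ and $g\in L^2$, the problem
\begin{equation}\label{linp}
y_t-Ay=g\ \text{ for } e<x<L(t),\qquad (x^\alpha y_x)(e,t)=y(L(t),t)=0,\qquad y(\cdot,0)=y_1
\end{equation}
has a unique solution with $w\in X$. It satisfies
$$\sup_t\|w(t)\|_{\mathcal V}+\|w\|_X\le C(\|y_1\|_{\mathcal V}+\|g\|_{L^2}),$$
where $C$ is independent of $L$ and stays bounded as $t_0$ decreases.

If $y_1$ and $g$ are fixed and $g$ is supported in $\{x\le m\}$, then $L\mapsto j$ is continuous from $\mathscr M$ to $L^2(0,t_0)$. If also $e>0$, then $L\mapsto w(t_0)$ is continuous from $\mathscr M$ to $C([e,\ell])$.
\end{lemma}

\begin{proof}
The equation becomes $w_t-k_0Aw-(k_1+L'k_2)w_\xi=g$. Here $k_0,k_1,k_2$ are smooth bounded functions of $(\xi,L(t))$, $k_0\ge c$, and $k_1=k_2=0$ for $\xi\le m$. Multiplying by $-Aw$ gives
$$\frac{d}{dt}\|\xi^{\alpha/2}w_\xi\|_{L^2}^2+c\|Aw\|_{L^2}^2\le C(1+|L'|^2)\|\xi^{\alpha/2}w_\xi\|_{L^2}^2+C\|g\|_{L^2}^2 .$$
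Gronwall's inequality and the equation yield the estimate. It holds uniformly along the segment joining this operator to $\partial_t-A$, so the method of continuity gives existence.

Let $L_n\to L$ in $\mathscr M$. Then $L_n'\rightharpoonup L'$ in $L^2$, and a subsequence of $w_n$ converges weakly in $X$. By the Aubin--Lions lemma, it converges strongly in $L^2(0,t_0;C^1([m,\ell]))$. We can therefore pass to the limit in the equation and in $j$, and uniqueness identifies the limit. Finally, $w_n(t_0)$ converges weakly in $\mathcal V$, and $\mathcal V$ embeds compactly in $C([e,\ell])$ when $e>0$.
\end{proof}

In particular, \eqref{sys}--\eqref{stefan} with $v=0$ has a local solution for every $y_1\in H^1_\alpha(0,\ell)$. Indeed, take $e=0$ and $r_0=1$. Since $|w_\xi(\ell)|^2\le C\|w\|_{\mathcal V}\|w\|_{\mathcal D}$, we have $\|j\|_{L^2}^2\le C\sqrt{t_0}\,\|y_1\|^2_{\mathcal V}\le1$ for small $t_0$. Schauder's theorem then applies to the map $L\mapsto\ell-\int_0^tj$.

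Integrating \eqref{sys} in $x$ and using \eqref{stefan}, we obtain
\begin{equation}\label{cons}
L(t)+\int_0^{L(t)}y\,dx=L_0+\int_0^{L_0}y_0\,dx+\int_0^t\int_{\omega\cap(0,L(s))}v\,dx\,ds .
\end{equation}
Multiplying by $y$ shows that $\|y(t)\|$ is nonincreasing while the control does not act. Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{Ly}
L(t)\le\|y(t)\|^2\quad\text{whenever the left side of \eqref{cons} is zero.}
\end{equation}

\subsection{Approximate controllability near the free boundary}

The next proof follows the usual scheme of duality and a fixed point; compare \cite{FPZ,FLM,Liu}. The flux is controlled together with the final state, so no smallness of $y_0$ is needed.

\begin{proposition}\label{right}
Let $y_0\in H^1_\alpha(0,L_0)$ and $t_0,\varepsilon>0$. There are $L\in H^1(0,t_0)$, with $L(0)=L_0$ and $L>b$, and $g\in L^2(\omega\times(0,t_0))$ with the following property. The solution $y^r$ of \eqref{linp} with $e=a$ and initial state $y_0$ satisfies \eqref{stefan}, and
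$$1+y^r(\cdot,t_0)>0\ \text{ on }[a,L(t_0)],\qquad \int_a^{L(t_0)}\big(1+y^r(x,t_0)\big)dx<\varepsilon .$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{lin} with $e=a$, $m=b$ and $\ell=L_0$. Let $Z=\{Y\in C([a,L_0])\ |\ Y(L_0)=0\}$ and
$$\Gamma(L,g)=(j,w(t_0))\in L^2(0,t_0)\times Z .$$
This map is affine in $g$ and continuous in $L$.

{\bf Step 1.} For fixed $L$, the range of $\Gamma(L,\cdot)$ is dense. To see this, suppose that $\theta\in L^2(0,t_0)$ and a measure $\nu$ on $[a,L_0)$ annihilate the range of its linear part. The functional
$$\Xi(w)=\int_0^{t_0}\theta j\,dt+\int w(t_0)\,d\nu$$
is continuous on $X_0=\{w\in X\ |\ w(0)=0\}$. By Lemma \ref{lin}, it has the form $\Xi(w)=\iint\varphi\,(y_t-Ay)\,dx\,dt$ with $\varphi\in L^2$.

Taking $y$ smooth and compactly supported shows that $\varphi_t+A\varphi=0$. By assumption, $\varphi=0$ in $\omega\times(0,t_0)$. Holmgren's theorem gives $\varphi=0$, so $\Xi=0$ on $X_0$. Now take $w=\phi(t)Y(\xi)$ with $Y\in\mathcal D$. The choices $\phi\in C_c^\infty(0,t_0)$ give $\theta=0$. The choice $\phi(t)=t$ then gives $\nu=0$, because $\mathcal D$ is dense in $Z$.

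{\bf Step 2.} The set
$$\mathcal U=\Big\{(j,Y)\ \Big|\ \|j\|_{L^2}<r_0,\ \min Y>-1,\ \int_a^{L_0}(1+Y)\,d\xi<\varepsilon/2\Big\}$$
is nonempty, open and convex. By Step 1, the open sets $\{L\ |\ \Gamma(L,g)\in\mathcal U\}$ cover $\mathscr M$. Choose a finite subcover, given by $g_1,\dots,g_n$, and a subordinate continuous partition of unity $(\lambda_i)$. For $g(L)=\sum\lambda_i(L)g_i$ we have
$$\Gamma(L,g(L))=\sum_i\lambda_i(L)\Gamma(L,g_i)\in\mathcal U .$$
Let $j$ be the first component. Then $L\mapsto L_0-\int_0^tj$ is a continuous map of $\mathscr M$ into itself. Any fixed point, which exists by Schauder's theorem, has the required properties.
\end{proof}

\subsection{The equation for the enthalpy}

The function $P$ satisfies $P_t=BP$. The variable $z=z(x)=\int_x^b\xi^{-\alpha/2}d\xi$ maps $(0,b)$ onto $(0,\infty)$. Since $\alpha\ge2$,
\begin{equation}\label{log}
|\log(x/\xi)|\le C|z(x)-z(\xi)|\qquad(0<x,\xi\le b).
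\end{equation}
The substitution $p=x^{\alpha/4}q$ turns $p_t=Bp$ into $q_t=q_{zz}-Wq$, where the potential $W=\alpha(4-\alpha)x^{\alpha-2}/16$ is bounded.

Let $U_t$ be the Dirichlet semigroup of the latter equation on $(0,\infty)$, let $k_t$ be its kernel, and let $\Lambda=\|W\|_\infty$. By comparison with the case $W=0$,
\begin{equation}\label{gauss}
e^{-\Lambda t}\le\frac{k_t(z,z')}{(4\pi t)^{-1/2}e^{-(z-z')^2/4t}(1-e^{-zz'/t})}\le e^{\Lambda t}.
\end{equation}
Define
$$K_t(x,\xi)=(x\xi)^{\alpha/4}k_t(z(x),z(\xi)),\qquad S_tg=\int_0^bK_t(\cdot,\xi)g(\xi)\,d\mu(\xi),\qquad R_tf=\int_0^tS_{t-s}f(\cdot,s)\,ds .$$
The semigroup $S_t$ is positive and symmetric with respect to $\mu$. The maximum principle, applied to compactly supported data, gives $S_t1\le1$. Hence $S_t$ is a contraction on $L^1(\mu)$.

We record some direct consequences of \eqref{log} and \eqref{gauss}. For $m\in\mathbb R$, uniformly in $0<t\le T$ and $0<\delta\le a$,
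\begin{equation}\label{pow}
S_t(x^m)\le Cx^m\ \text{ on }(0,b),\qquad S_t\big(x^m1_{(0,\delta)}\big)\ge cx^m\ \text{ on }(0,\delta].
\end{equation}
Next, for $t>0$ and $0<\delta\le b$, set $G_{t,\delta}(x)=x^{\alpha/4}e^{-(z(x)-z(\delta))^2/4t}$. This function tends to zero faster than any power of $x$. For $x$ near $0$,
\begin{align}
K_s(x,\xi)&\le C\,G_{t,\delta}(x)&&\text{if }\delta\le\xi<b,\ 0<s\le t,\label{up}\\
S_tg(x)&\ge c\,G_{t,\delta}(x)&&\text{if $g\ge0$ and $g$ is not a.e.\ zero on }(0,\delta).\label{low}
\end{align}

Let $F_t=L^2(0,t;H^1_0(\omega))$, with functions extended by zero. The next two lemmas are proved in Section 5.

\begin{lemma}\label{rep}
Let $p\in C([0,b]\times[0,t])$, with $p_x\in L^2$ and $p(b,\cdot)=0$. Suppose that $p_s-Bp=x^\alpha\nu$ in the sense of distributions, where $\nu$ is a finite signed measure on $(0,b)\times(0,t)$. Then, almost everywhere,
$$p(\cdot,t)=S_tp(\cdot,0)+\int K_{t-s}(\cdot,\xi)\,d\nu(\xi,s).$$
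\end{lemma}

\begin{lemma}\label{tail}
$(i)$ If $f$ is supported in $\overline\omega\times[0,t]$ and $f/(x-a)\in L^2$, then $\mathcal N_t(R_tf)<\infty$. By Hardy's inequality, this applies to all $f\in F_t$.

$(ii)$ If $g$ is continuous on $(0,b)$, vanishes near $b$ and satisfies $\mathcal N_t(g)<\infty$, then there is $f\in F_t$ such that $R_tf>|g|$ on $(0,b)$.
\end{lemma}

Fix $a_1\in\omega$ and a smooth function $0\le\chi\le1$ that equals $1$ on $(0,a_1]$ and $0$ near $[b,\infty)$. Lemma \ref{rep} gives
\begin{equation}\label{P}
\chi P(\cdot,t)=S_t(\chi p_0)+R_tf_0,\qquad f_0=-x^\alpha(2\chi'P_x+\chi''P)\in F_t .
\end{equation}

Sources in $F_t$ are produced by $L^2$ controls. Indeed, let $f\in F_t$, and let $u$ solve $u_s-Au=-f_x$ on $(0,b)$, with zero initial state and zero flux at both ends. Then $u$ has mean zero, and $-\int_0^xu$ solves $p_s-Bp=f$. Therefore
\begin{equation}\label{u}
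-\int_0^xu(\xi,t)\,d\xi=R_tf(x).
\end{equation}

\subsection{Controllability to positive states near the degenerate point}

\begin{proposition}\label{left}
Let $t_1$ be admissible, $t_0>t_1$ and $\varepsilon>0$. There is $f\in F_{t_0}$ such that $p^l=P(\cdot,t_0)+R_{t_0}f$ is positive on $(0,a_1]$ and $\int_0^{a_1}p^l\,d\mu<\varepsilon$.
\end{proposition}

\begin{proof}
By Lemma \ref{tail}$(ii)$, there is $\tilde f\in F_{t_1}$ such that $h_1=\chi P(\cdot,t_1)+R_{t_1}\tilde f$ is positive on $(0,b)$. By the first condition in \eqref{adm}, $h_1\in L^1(\mu)$. Put $2\sigma=t_0-t_1$ and $h=S_{2\sigma}h_1$. Then $h$ is positive, continuous and $\mu$-integrable. If we extend $\tilde f$ by $-f_0$ on $(t_1,t_0)$, then \eqref{P} gives
$$h=\chi P(\cdot,t_0)+R_{t_0}\tilde f .$$
By \eqref{low}, $h\ge cG_{2\sigma,b}$ near $0$. Thus, for every $\delta>0$,
\begin{equation}\label{ratio}
G_{\sigma,\delta}(x)/h(x)\to0\quad\text{as }x\to0 .
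\end{equation}

Let $E$ be the space of continuous functions on $[0,a_1]$ that vanish at $0$. By \eqref{up} and \eqref{ratio}, $h^{-1}R_{t_0}g\in E$ for all $g\in C_c^\infty((a_1,b)\times(t_0-\sigma,t_0))$. We claim that these functions are dense in $E$.

Let $\nu$ be a finite measure on $(0,a_1]$ that annihilates them, and set
$$\varphi(\xi,s)=\int\frac{K_s(x,\xi)}{h(x)}\,d\nu(x),\qquad 0<\xi<b,\quad 0<s<\sigma .$$
By \eqref{up} and \eqref{ratio}, the integrand is bounded, locally uniformly in $(\xi,s)$. Hence $\varphi$ is a distribution solution of $\varphi_s=B\varphi$. It vanishes for $a_1<\xi<b$, so it vanishes identically by Holmgren's theorem. For $\psi\in C_c^\infty(0,b)$, the same bounds and dominated convergence give
$$0=\int\psi\,\varphi(\cdot,s)\,d\mu=\int\frac{S_s\psi}{h}\,d\nu\ \longrightarrow\ \int\frac{\psi}{h}\,d\nu\qquad(s\to0).$$
Thus $\nu=0$, which proves the claim.

Take $\theta\in E$ with $0\le\theta\le1$ and $\theta=1$ on $[\delta,a_1]$. For $0<\varepsilon'<1/2$, choose $g$ such that $|h^{-1}R_{t_0}g+(1-2\varepsilon')\theta|<\varepsilon'$, and put $f=\tilde f+g$. Then $\varepsilon'h<p^l<2h$ on $(0,a_1]$, and $p^l<3\varepsilon'h$ on $[\delta,a_1]$. Consequently
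$$\int_0^{a_1}p^l\,d\mu\le2\int_0^\delta h\,d\mu+3\varepsilon'\int_0^bh\,d\mu ,$$
which is less than $\varepsilon$ for small $\delta$ and $\varepsilon'$.
\end{proof}

\subsection{An extinction property}

\begin{proposition}\label{ext}
Let $y_1\in H^1_\alpha(0,\ell)$ and $p_1(x)=-\int_0^x(1+y_1)$. Suppose that
$$p_1\ge0\ \text{ on }(0,\ell),\qquad p_1(\ell)=0,\qquad \tau:=\int_0^\ell p_1\,d\mu<\infty .$$
Then the uncontrolled problem with initial data $(\ell,y_1)$ has a solution on $[0,\tau)$ such that $L(t)\to0$ and $\|y(t)\|\to0$ as $t\to\tau^-$.
\end{proposition}

\begin{proof}
Take a solution on $[0,t_*)$ that cannot be extended, and put $p=-\int_0^x(1+y)$. By \eqref{cons},
$$p_t=Bp,\qquad p(0,t)=p(L(t),t)=0,\qquad p_x(L(t),t)=-1 .$$
By \eqref{Ly}, $L(t)\le\|y(t)\|^2\le\|y_1\|^2$. The function $p$ is continuous up to the boundary, so $p\ge0$ by the weak maximum principle. Since $p(\cdot,t)\not\equiv0$, the strong maximum principle gives $p>0$ for $0<x<L(t)$ and $t>0$.

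{\bf Step 1.} We compute $J(t)=\int_0^{L(t)}p\,d\mu$. Let $\phi_n=(1+(nx)^\alpha)^{-1}$ and $\psi_n=1-\phi_n$. Then $x|\phi_n'|+x^2|\phi_n''|\le C\phi_n\psi_n$. Since $\alpha\ge2$ and $L$ is bounded,
$$|A\phi_n|+|B\phi_n|\le C\phi_n\psi_n\quad\text{on }(0,L(t)),$$
with $C$ independent of $n$ and $t$. Two integrations by parts give
\begin{equation}\label{psi}
\frac{d}{dt}\int_0^{L}p\,\psi_n\,d\mu=-\psi_n(L)+\int_0^Lp\,B\psi_n\,d\mu .
\end{equation}
There is no contribution from $x=0$, because $\psi_n=O(x^\alpha)$ there. Gronwall's inequality and monotone convergence yield $J(t)\le e^{Ct}\tau$. Dominated convergence in the integrated form of \eqref{psi} then gives
$$J(t)=\tau-t .$$
In particular, $t_*\le\tau$.

Subtracting \eqref{psi} from $J'=-1$, we get $\frac{d}{dt}\int p\phi_n\,d\mu\le C\int p\phi_n\,d\mu$. Similarly,
$$\frac{d}{dt}\int_0^Ly^2\phi_n\,dx=-2\int_0^Lx^\alpha y_x^2\phi_n\,dx+\int_0^Ly^2A\phi_n\,dx\le C\int_0^Ly^2\phi_n\,dx .$$
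Therefore, for all $t<t_*$,
\begin{equation}\label{tight}
\int_0^{L(t)}(x^{-\alpha}p+y^2)\phi_n\,dx\le\varepsilon_n:=e^{C\tau}\int_0^\ell(x^{-\alpha}p_1+y_1^2)\phi_n\,dx ,
\end{equation}
and $\varepsilon_n\to0$ as $n\to\infty$.

{\bf Step 2.} We show that $\inf L=0$. Suppose instead that $L\ge3\delta>0$ on $[0,t_*)$. The function $\tilde y=x^{\alpha/2}y$ satisfies
$$\tilde y_t-B\tilde y+W_1\tilde y=0,\qquad W_1=\tfrac14\alpha(\alpha-2)x^{\alpha-2}\ge0 .$$
Choose $t'\in(0,t_*)$ such that $y(\cdot,t')\in H^2(\delta,L(t'))$. Since $p(\cdot,t')$ is positive inside and has slope $-1$ at $L(t')$, we have $|\tilde y|\le Mp$ on $[\delta,L(t')]$ at time $t'$, for some $M$.

On $\{\delta\}\times[t',t_*)$, the function $\tilde y$ is bounded, by interior estimates and the bound on $\|y(t)\|$. On the same segment $p\ge c$, by comparison with the Dirichlet problem on $(\delta/2,2\delta)$. After increasing $M$, the functions $Mp\pm\tilde y$ are thus nonnegative on the parabolic boundary of $\{\delta<x<L(t),\ t'<t<t_*\}$. Moreover,
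$$(\partial_t-B+W_1)(Mp\pm\tilde y)=MW_1p\ge0 .$$
Hence $|\tilde y|\le Mp$ in this region. Dividing by $L(t)-x$ and letting $x\to L(t)$ gives $|L'|\le ML^{\alpha/2}$ almost everywhere on $(t',t_*)$.

So $L$ is Lipschitz up to $t_*$. By Lemma \ref{lin}, started at a time close to $t_*$, the solution has a limit in $H^1_\alpha(0,L(t_*))$. Local existence then extends it, which is a contradiction.

{\bf Step 3.} Choose $s_n<t_*$ with $L(s_n)\le1/n$. Since $\phi_n\ge1/2$ on $(0,1/n)$, \eqref{tight} gives
$$\tau-s_n+\|y(s_n)\|^2\le2\varepsilon_n .$$
Thus $t_*=\tau$. Since $\|y(t)\|$ is nonincreasing, $L(t)\le\|y(t)\|^2\to0$ as $t\to\tau^-$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

\subsection{The free boundary must reach the degenerate point}\label{s31}

Let $(L,y)$ be null-controlled at time $T$. The right side of \eqref{cons} has a limit as $t\to T^-$, and $|\int_0^Ly|\le\sqrt L\,\|y\|$. Hence $L$ is bounded and has a limit $L(T)\ge0$.

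Suppose that $L(T)>0$, and take $0<\delta<\min\{a,\min L\}$. In the variable $z$, the function $w=x^{\alpha/4}y$ satisfies
$$w_t=w_{zz}-\tfrac1{16}\alpha(3\alpha-4)x^{\alpha-2}w\qquad\text{for }z>z(\delta).$$
The potential is bounded. Also, $w(\cdot,t)$ is bounded in $L^2(dz)$ and tends to $0$ in this space as $t\to T^-$. Extended by zero for $t>T$, $w$ is still a solution. By interior estimates, it is smooth and bounded on $[z(\delta)+1,\infty)\times[t',T]$ for each $t'>0$.

We use the backward uniqueness theorem of \cite{ESS} in the following special case. If $w$ is smooth and bounded on $[z_0,\infty)\times[t',T]$, $|w_t-w_{zz}|\le C|w|$ and $w(\cdot,T)=0$, then $w\equiv0$. No boundary condition at $z_0$ is required.

It follows that $y$ vanishes near $x=0$ for all $t\in(0,T)$. Since $L(t)>a$ for small $t$, Holmgren's theorem gives $y=0$ on $(0,a)$ for these times. Thus $y_0=0$ on $(0,a)$, contrary to the hypothesis. Therefore $L(T)=0$.

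\subsection{The final time is admissible}

For all $x>0$, define
$$p(x,t)=-\int_0^{\min\{x,L(t)\}}\big(1+y(\xi,t)\big)d\xi .$$
This function is continuous, and it tends to $0$ uniformly as $t\to T^-$. On both sides of the free boundary, the equation for $y$ and \eqref{cons} give $p_t-Bp=-V$, where
$$V(x,t)=\int_0^{\min\{x,L(t)\}}1_\omega v\,d\xi .$$
Across the free boundary, $p_x$ jumps from $-1$ to $0$. Hence, in the sense of distributions,
$$(\partial_t-B)(\chi p)=f_1-x^\alpha\chi\,\delta_{x=L(t)},\qquad f_1=-\chi V-x^\alpha(2\chi'p_x+\chi''p).$$
The source $f_1$ is supported in $\overline\omega\times[0,T]$, and $f_1/(x-a)\in L^2$ by Hardy's inequality. Lemma \ref{rep} at time $T$ gives
\begin{equation}\label{theta}
S_T(\chi p_0)+R_Tf_1=\Theta:=\int_0^T\chi(L(s))\,K_{T-s}(\cdot,L(s))\,ds ,
\end{equation}
where the integrand is zero when $L(s)\ge b$. We have $\Theta\ge0$, and $\int\Theta\,d\mu\le T$ because $S_t1\le1$. By \eqref{P},
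$$P(\cdot,T)=\Theta+R_T(f_0-f_1)\quad\text{a.e.\ on }(0,a).$$
Both terms belong to $L^1(\mu)$, and $P^-(\cdot,T)\le|R_T(f_0-f_1)|$. By Lemma \ref{tail}$(i)$, $T$ is admissible. This proves part $(i)$.

\subsection{Construction of a null control}

Let $t_1$ be admissible, let $t_1<t_0<T$, and let $\varepsilon>0$ be small. Take $f$ and $p^l$ from Proposition \ref{left}, and the corresponding $u$ from \eqref{u}. On $(0,a_1)$, set $y^l=\eta+u$, so that
$$p^l(x)=-\int_0^x\big(1+y^l(\xi,t_0)\big)d\xi .$$
Take $(L,y^r)$ from Proposition \ref{right}, and set
$$p^r(x)=\int_x^{L(t_0)}\big(1+y^r(\xi,t_0)\big)d\xi .$$
Then $0<p^r<\varepsilon$ on $[a,L(t_0))$.

Let $0\le\chi_1\le1$ be smooth, equal to $1$ near $(0,a]$ and to $0$ near $[a_1,\infty)$. Let $\phi\in C_c^\infty(a,a_1)$ be nonnegative and nonzero. For small $\varepsilon$, there is $\lambda>0$ such that
$$p_1=\chi_1p^l+(1-\chi_1)p^r+\lambda\phi\qquad\text{satisfies}\qquad\int_0^{L(t_0)}p_1\,d\mu=T-t_0 .$$
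The function $p_1$ is positive on $(0,L(t_0))$ and vanishes at both ends. For $0\le t\le t_0$, define
$$y=\chi_1y^l+(1-\chi_1)y^r-\frac{t}{t_0}\Big(\chi_1'(p^l-p^r)+\lambda\phi'\Big).$$
The function in the last bracket belongs to $H^2$ and has compact support in $\omega$. Thus $v=y_t-Ay$ is square integrable and supported in $\overline\omega\times[0,t_0]$. The pair $(L,y)$ solves \eqref{sys}--\eqref{stefan} on $[0,t_0]$ with initial state $y_0$.

By construction, $1+y(\cdot,t_0)=-p_1'$. We take $v=0$ for $t>t_0$ and continue the solution by Proposition \ref{ext}, with $\tau=T-t_0$. The resulting solution is null-controlled at time $T$. This proves part $(ii)$ and completes the proof of Theorem \ref{t1}. \qed

\medskip
For states that do not vanish identically on $(0,a)$, parts $(i)$ and $(ii)$ together show that every time larger than an admissible time is admissible.

\section{Proofs of Corollary \ref{c1} and Theorems \ref{t2} and \ref{t3}}

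\subsection{States with a sign}\label{s41}

Let $p_0$ have one sign on $(0,\delta)$, with $\delta<a$, and fix $t>0$. By \eqref{P} and \eqref{up},
$$P(\cdot,t)=S_t\big(p_01_{(0,\delta)}\big)+O(G_{t,\delta})\qquad\text{as }x\to0 .$$
By \eqref{low}, the first term has modulus at least $cG_{t,\delta/2}$, and $G_{t,\delta}=o(G_{t,\delta/2})$. So $P(\cdot,t)$ has the sign of $p_0$ near $0$, and $|P(\cdot,t)|\ge cG_{t,\delta/2}$ there. Since $\mathcal N_t(G_{t,\delta/2})=\infty$, the second condition in \eqref{adm} holds if and only if $p_0\ge0$ on $(0,\delta)$.

By symmetry,
$$\int\big|S_t(p_01_{(0,\delta)})\big|\,d\mu=\int_0^\delta|p_0|\,S_t1\,d\mu ,$$
and $c\le S_t1\le1$ on $(0,\delta)$ by \eqref{pow}. Hence, for either sign, the first condition in \eqref{adm} holds if and only if $\int_0^a|p_0|\,d\mu<\infty$. Neither condition depends on $t$, and Corollary \ref{c1} follows. \qed

\subsection{States with a prescribed minimal time}

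{\bf Step 1. Reduction.} Let $\psi$ be smooth, equal to $0$ on $(0,1)$ and to $1$ on $(2,\infty)$. Since $\alpha\ge2$, the functions $x^{\alpha/2}\partial_x\psi(nx)$ are uniformly bounded. Hence $\psi(nx)y$ and $\psi(nx)(y+1)-1$ both converge to $y$ in $H^1_\alpha(0,L_0)$. It therefore suffices to approximate a state $\bar y$ that equals $-1$ on some interval $(0,\delta)$ with $\delta<a$.

For $q\in C^2(0,\infty)$ supported in $(z(a),\infty)$, set
$$\pi_q(x)=x^{\alpha/4}q(z(x)),\qquad [q]=\sup_ze^{M_0z}(|q|+|q'|+|q''|).$$
By \eqref{log}, we can fix $M_0>0$ so large that $\|\pi_q'\|_{H^1_\alpha}\le C[q]$, and that $x^{\alpha/4}e^{-M_0z}$ is $o(x)$ and belongs to $L^1(\mu)$. Put $M=M_0+1$.

For $[q]<\infty$, consider $y_0=\bar y-\varepsilon\pi_q'$. This state tends to $\bar y$ as $\varepsilon\to0^+$. Near $0$ we have $p_0=\varepsilon\pi_q=o(x)$, so $y_0$ does not vanish identically on $(0,a)$. By \eqref{P} and \eqref{up},
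\begin{equation}\label{Pq}
P(x,t)=\varepsilon x^{\alpha/4}(U_tq)(z(x))+O(G_{t,\delta}(x))\qquad\text{as }x\to0 .
\end{equation}

Let $q_0\ge0$ be smooth, supported in $(z(a),\infty)$ and equal to $e^{-Mz}$ for large $z$. By Corollary \ref{c1}, the choices $q=q_0$ and $q=-q_0$ give $T_*=0$ and $T_*=\infty$. From now on, $0<\tau<\infty$. By \eqref{gauss}, there are $c_0,C_0>0$ such that
$$U_tq_0\le C_0e^{-Mz}\quad(0<t\le\tau),\qquad U_\tau q_0\ge2c_0e^{-Mz}\quad(z\text{ large}).$$

{\bf Step 2. A wave packet.} Let $0<t<\tau$ and $\varepsilon'>0$. We claim that, for all large $Z$, there is $q^Z\in C_c^\infty(z(a),\infty)$ such that
\begin{equation}\label{packet}
U_tq^Z(Z)\le-(C_0+3)e^{-MZ},\qquad |U_\tau q^Z|\le\varepsilon'e^{-Mz},\qquad [q^Z]\le Ce^{-Z},
\end{equation}
with $C$ independent of $Z$.

Let $W_\infty=\lim_{z\to\infty}W$, and let $U_s^\infty=e^{-W_\infty s}e^{s\partial_z^2}$ act on functions on $\mathbb R$. For $H_k(z)=-\cos(kz)e^{-z^2/4}$, an explicit Gaussian integral gives
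$$|e^{s\partial_z^2}H_k(z)|\le(1+s)^{-1/2}\exp\Big(-\frac{z^2}{4(1+s)}-\frac{k^2s}{1+s}\Big).$$
At $z=0$ equality holds, and $e^{s\partial_z^2}H_k(0)<0$. Now $t/(1+t)<\tau/(1+\tau)$. Take $k$ large, multiply $H_k$ by a suitable positive constant, and cut it off far from the origin. We obtain $H\in C_c^\infty(\mathbb R)$ with
$$U_t^\infty H(0)<-(C_0+3),\qquad \sup_ze^{Mz}|U^\infty_\tau H(z)|<\varepsilon' .$$

Put $q^Z=e^{-MZ}H(\cdot-Z)$. As $Z\to\infty$, $W(Z+\cdot)$ converges boundedly to $W_\infty$. By Duhamel's formula, for $s\in\{t,\tau\}$,
$$e^{MZ}(U_sq^Z)(Z+\cdot)\to U_s^\infty H\quad\text{locally uniformly.}$$
By \eqref{gauss}, these functions are dominated by a Gaussian that does not depend on $Z$. The convergence therefore also holds uniformly with the weight $e^{Mz}$, and \eqref{packet} follows.

{\bf Step 3. Summation.} Let $(t_n)_{n\ge1}$ take each of the values $\tau(1-1/i)$, $i\ge2$, infinitely often. Set $Z_0=0$. Inductively, let $q_n=q^{Z_n}$ be given by Step 2 with $t=t_n$ and $\varepsilon'=2^{-n}c_0$. We choose $Z_n>Z_{n-1}+1$ so large that
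$$[q_n]\le2^{-n}e^{-\Lambda\tau-MZ_{n-1}},\qquad \sum_{1\le i<n}|U_{t_n}q_i(Z_n)|\le e^{-MZ_n}.$$
The second requirement can be met because the earlier $q_i$ have compact support.

Let $q=\sum_{n\ge0}q_n$. Then $[q]<\infty$. For $i>n$ we have $|U_{t_n}q_i|\le2^{-i}e^{-MZ_n}$, and hence
$$U_{t_n}q(Z_n)\le\big(C_0+1-(C_0+3)+1\big)e^{-MZ_n}=-e^{-MZ_n}.$$
On the other hand, $c_0e^{-Mz}\le U_\tau q\le Ce^{-Mz}$ for large $z$.

By \eqref{Pq}, $P(\cdot,\tau)$ is positive and $\mu$-integrable near $0$, so $\tau$ is admissible. If $t=\tau(1-1/i)$, then $P^-(\cdot,t)\ge\frac\varepsilon2x^{\alpha/4}e^{-Mz}$ along a sequence $z\to\infty$. Thus $\mathcal N_t(P^-(\cdot,t))=\infty$, and $t$ is not admissible. By the last sentence of Section 3, $T_*(y_0)=\tau$. This proves Theorem \ref{t2}$(i)$.

{\bf Step 4. Category.} The states that vanish on $(0,a)$ form a proper closed subspace. Any other null-controllable state has an admissible integer time. It therefore belongs to one of the sets
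$$\Big\{y_0\ \Big|\ \int_0^a|P(\cdot,n)|\,d\mu\le i\Big\},\qquad n,i\in\mathbb N .$$
These sets are closed by Fatou's lemma. They contain no state that vanishes near $0$: for such a state $p_0=-x$ near $0$, and the integral is infinite by Section \ref{s41}. Such states are dense by Step 1, so the sets have empty interior. This proves part $(ii)$. \qed

\subsection{The order of decay}

Consider a null-controlled solution as in Theorem \ref{t3}. By Theorem \ref{t1}$(i)$, there is $T'<T$ such that $L<a$ on $[T',T)$. On this interval the control does not act. The left side of \eqref{cons} is then constant, and it equals its limit $0$.

The function $y$ is bounded. Indeed, for $t\le T'$ and $0<\delta<\min\{a,\min_{[0,T']}L\}$, it is continuous on $\{x\ge\delta\}$. Since $y_0$ is bounded, multiplying the equation by $(\pm y-M)^+$, with $M$ large, bounds it on $(0,\delta)$. The same multiplier gives the bound for $t\ge T'$. Together with \eqref{Ly}, this yields
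\begin{equation}\label{mono}
L(t)\le\|y(t)\|^2\le\|y(s)\|^2\le CL(s)\qquad(T'\le s\le t<T).
\end{equation}

Near $0$ we have $p_0=\kappa x^{\gamma+1}/(\gamma+1)$. By \eqref{theta}, \eqref{pow} and \eqref{up}, $cx^{\gamma+1}\le\Theta\le Cx^{\gamma+1}$ almost everywhere near $0$. Integrating over $(0,\delta)$ with respect to $\mu$, we find, for small $\delta$,
\begin{equation}\label{occ}
c\delta^\beta\le\int_0^T\chi(L(s))\,\big(S_{T-s}1_{(0,\delta)}\big)(L(s))\,ds\le C\delta^\beta .
\end{equation}

First take $\delta=\|y(t)\|^2$, with $t$ close to $T$. For $s\ge t$ we have $L(s)\le\delta$, so the integrand is at least $c$ by \eqref{pow}. Hence $T-t\le C\|y(t)\|^{2\beta}$. By \eqref{mono},
$$L(t)\ge c(T-t)^{1/\beta}.$$
After decreasing $c$, this holds on all of $[0,T)$.

Using \eqref{mono} again, we obtain $L(s)\ge c\max\{L(t),(T-s)^{1/\beta}\}$ for all $0\le s\le t$. Now take $\delta=\varepsilon L(t)$. By \eqref{pow}, $S_{T-s}1_{(0,\delta)}\le C(\delta/x)^{\beta+1}$. We use this bound for $s<t$, and the bound $1$ for $s>t$. Then \eqref{occ} gives
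$$c\delta^\beta\le T-t+C\delta^{\beta+1}\int_0^\infty\max\{L(t),\sigma^{1/\beta}\}^{-\beta-1}d\sigma\le T-t+C\varepsilon\delta^\beta .$$
For a fixed small $\varepsilon$, it follows that $L(t)^\beta\le C(T-t)$. Together with \eqref{mono}, this proves Theorem \ref{t3}. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{rep}}

Let $\psi\in C_c^\infty(0,b)$ and $\varphi(\cdot,s)=S_{t-s}\psi$. Then $\varphi$ is smooth on $(0,b]\times[0,t]$, vanishes at $x=b$, and solves $\varphi_s+B\varphi=0$. By \eqref{up} and interior estimates, $\varphi$, $\varphi_x$ and $\varphi_{xx}$ tend to zero faster than any power of $x$ as $x\to0$, uniformly in $s$.

Test the equation $x^{-\alpha}p_s-p_{xx}=\nu$ with $\varphi$ times cut-off functions, and then remove the cut-offs. Near $x=b$ this is justified by $|\varphi|\le C(b-x)$ and $p_x\in L^2$. We obtain
$$\int p(\cdot,t)\psi\,d\mu-\int p(\cdot,0)S_t\psi\,d\mu+\iint\big(p_x\varphi_x+p\varphi_{xx}\big)dx\,ds=\int\varphi\,d\nu .$$
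The double integral is zero because $p(b,\cdot)=0$. The symmetry of $K$ and Fubini's theorem give the formula. \qed

\subsection{Proof of Lemma \ref{tail}}

For $x\in(0,a)$ and $\xi\in\omega$, put $r=d(x)$ and $\rho=z(a)-z(\xi)$. Then $z(x)-z(\xi)=r+\rho$, and $\rho$ is comparable to $\xi-a$. We use $\rho$ as the variable in $\omega$.

$(i)$ For $0<s<t$,
$$\frac{(r+\rho)^2}{4(t-s)}\ge\frac{r^2}{4t}+\frac{r^2s}{4t(t-s)}+\frac{r\rho}{2t}.$$
For $r\ge1$, the quantity $(t-s)^{-1/2}e^{-r^2s/(8t(t-s))}$ is bounded. Also $r^2s\ge r\sqrt s-1/4$. Set $N=\rho+\sqrt s$ and $F=|f|/\rho\in L^2$. By \eqref{gauss},
$$x^{-\alpha/4}e^{r^2/4t}|R_tf(x)|\le C\,I(r),\qquad I(r)=\iint Ne^{-crN}F\,d\rho\,ds .$$
The function $I$ is nonincreasing. By scaling, $\int_0^\infty\!\int_0^\infty Ne^{-crN}d\rho\,ds=Cr^{-4}$. The Cauchy--Schwarz inequality therefore gives
$$r^4I(r)^2\le C\iint Ne^{-crN}F^2\,d\rho\,ds .$$
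Integrating in $r$, we conclude that $\mathcal N_t(R_tf)\le C\|F\|_{L^2}^2$.

$(ii)$ Let $m(r)=\sup_{d(x)\ge r}x^{-\alpha/4}e^{d(x)^2/4t}|g(x)|$. This function is nonincreasing, so $\mathcal N_t(g)<\infty$ implies
$$\sum_{i\ge1}2^{5i}m(2^i)^2<\infty .$$
Take a nonzero $\phi\in C_c^\infty(1,2)$ with $\phi\ge0$. For a large $i_0$, set
$$\tilde f(\rho,s)=\sum_{i\ge i_0}2^{3i}m(2^i)\,\phi(2^i\rho)\,\phi(4^is).$$
The terms have disjoint supports, contained in $\{0<\rho<z(a)/2,\ 0<s<t/2\}$. Moreover, $\|\tilde f_\rho\|_{L^2}^2\le C\sum2^{5i}m(2^i)^2$. Hence $\tilde f\in F_t$.

Let $i\ge i_0$ and $2^i\le r\le2^{i+1}$. On the support of the $i$-th term,
$$\frac{(r+\rho)^2}{4(t-s)}\le\frac{r^2}{4t}+C ,$$
and the integral of that term is $c\,m(2^i)$. The lower bound in \eqref{gauss} gives
$$R_t\tilde f(x)\ge c\,x^{\alpha/4}e^{-r^2/4t}m(2^i)\ge c_1|g(x)|,$$
where $c_1>0$ does not depend on $i$.

Finally, let $\hat f\in C_c^\infty(\omega\times(0,t))$ be nonnegative and nonzero. Then $R_t\hat f$ is continuous and positive on $(0,b)$. The support of $g$ meets $\{d\le2^{i_0}\}$ in a compact subset of $(0,b)$. Hence $f=c_1^{-1}\tilde f+\lambda\hat f$ has the required property for large $\lambda$. \qed

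\end{document}
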